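# Stable Encoders for Lossy Compression Using Multilayer Perceptrons: How Many Hidden Units Can Be Used?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy compression at rate $R\le1$ when the decoder is a tree-like perceptron with Ising couplings and $K$ non-monotonic hidden units, in the limit of long codewords at fixed $K$. An encoder is called stable if redrawing one source bit changes, on average, a vanishing fraction of the codeword. It may depend on the random codebook in any way. For an unbiased source and balanced hidden units, the best distortion of a stable encoder is $\frac12-\Theta(\sqrt{R/K})$ for the parity tree and $\frac12-\Theta(\sqrt R)$ for the committee tree, with absolute constants. Thus a stable encoder uses only a bounded number of the parity tree's hidden units, although exhaustive search attains the Shannon bound (proved here for $K\ge8$). If the hidden units fire with probability $\rho\in[\frac1{2K},\frac12]$, the number of usable units is $1/\rho$ up to a factor $O(\ln(1/\rho))$.

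KEYWORDS: lossy compression, parity machine, committee machine, stable algorithms, overlap gap property, belief propagation

## 1. Introduction

Shannon's rate distortion theorem [1] gives the smallest distortion that a code of a given rate can reach. It does not say whether a good codeword can be found without exhaustive search. For densely connected codes this is the main obstacle to practical use.

Hosaka, Kabashima and Nishimori [2] proposed a non-monotonic perceptron as a decoder, and the proposal was extended to tree-like multilayer networks [3,4]. The replica method predicts that parity and committee trees with $K$ non-monotonic hidden units reach the Shannon bound [4]. Because the number of optimal codewords grows with $K$, it was hoped that extra units would make encoding easier.

Mimura, Cousseau and Okada [5] tested belief propagation (BP) and found the opposite. With three hidden units, BP failed for the parity tree on unbiased messages. It deteriorated only gradually on biased messages, and for the committee trees. These differences were left unexplained.

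This paper asks how many of the hidden units an encoder can put to use. One can always freeze all units of a parity tree but one. This leaves a simple perceptron and wastes all but $1/K$ of the codeword. We prove that, for balanced units and an unbiased source, no stable encoder improves on this by more than a constant factor. We also show that the loss is only logarithmic in $K$ at the thresholds used for biased messages, and that it is bounded for the committee trees.

The argument belongs to the family of overlap gap methods [6], which have been applied to several single-layer perceptrons. Gamarnik, Kızıldağ, Perkins and Xu [7] treated the symmetric perceptron. Benedetti et al. [8] showed that a rapidly oscillating activation drives the overlap gap threshold to zero, which is the closest phenomenon to ours. Huang, Sellke and Sun [9] found the exact threshold of Lipschitz algorithms using the branching overlap gap property [10]. Zhang and Sun [11] obtained sharp noise sensitivity and low-degree thresholds for the binary perceptron.

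Those works concern one layer and perturb the input patterns. Here we determine the dependence on the width of a two-layer network, and we perturb only the source. The encoder may therefore spend unlimited time on the codebook beforehand.

We borrow the selection of solutions along a path from Wein [12] and Bresler and Huang [13], and a positive correlation argument from Huang and Sellke [14]. Our main addition is a selection by last exit times on dyadic scales. It gives the correct order in $K$ without a logarithmic loss, and without assuming that overlaps concentrate.

Section 2 defines the networks and Section 3 the class of encoders. Section 4 introduces a Hebbian encoder, Section 5 states the results, and Section 6 discusses them. The derivations are in the appendices.

## 2. Structure of multilayer perceptrons

Let $N=Kn$. A codeword $s\in\{\pm1\}^N$ and an input $x\in\{\pm1\}^N$ are each split into $K$ blocks of length $n$. Unit $l$ receives the field $z_l=s_l\cdot x_l/\sqrt n$. Let $f_k(z)=1$ for $|z|\le k$ and $f_k(z)=-1$ otherwise. The output $F(s,x)$ is one of the following.

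(I) Parity tree with non-monotonic hidden units (PTH): $F=\prod_l f_k(z_l)$.

(II) Committee tree with non-monotonic hidden units (CTH), for odd $K$: $F=\operatorname{sgn}\sum_l f_k(z_l)$.

(III) Committee tree with a non-monotonic output unit (CTO): $F=f_k\big(K^{-1/2}\sum_l\operatorname{sgn}z_l\big)$.

Write $H(u)$ for the upper tail of the standard Gaussian. In (I) and (II), a hidden unit *fires*, meaning that it outputs $-1$, with limiting probability
$$\rho=2H(k).$$
We assume $\rho\le\frac12$. The *balanced* threshold $k_0\approx0.674$ gives $\rho=\frac12$. It is the value prescribed in [4] for unbiased messages.

## 3. Frameworks

### 3.1 Lossy compression using multilayer perceptrons

The codebook consists of independent uniform inputs $x^1,\dots,x^M$. The source $y\in\{\pm1\}^M$ is independent of it and has independent bits, with $\Pr(y^\mu=1)=p\in[\frac12,1)$. The codeword $s$ is decoded as $(F(s,x^\mu))_{\mu\le M}$. We measure performance by
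$$\Gamma(s,y)=\frac1M\sum_{\mu=1}^M(y^\mu-\bar y)F(s,x^\mu),\qquad \bar y=2p-1 .$$
For $p=\frac12$ the Hamming distortion is $D=(1-\Gamma)/2$.

We let $N\to\infty$ with $R=N/M$, $K$, $k$ and $p$ fixed. The letters $c,C$ denote positive absolute constants.

By Hoeffding's inequality and a union bound, every encoder has $\mathbb E\Gamma\le\sqrt{2R\ln2}+o(1)$. For $p=\frac12$ and $R\le1$, the Shannon bound $R=1-H_2(D)$ corresponds to a value of $\Gamma$ between $\sqrt R$ and $\sqrt{2R\ln2}$. Here $H_2$ is the binary entropy in bits.

### 3.2 Stable encoders

An encoder $\mathcal A(y)\in\{\pm1\}^N$ is a function of the source, the codebook and an independent seed. Obtain $y'$ from $y$ by redrawing one uniformly chosen bit. The encoder is **stable** if, with the same codebook and seed,
$$\mathbb E\,d_H\big(\mathcal A(y),\mathcal A(y')\big)=o(N),$$
where $d_H$ is the Hamming distance. Let $\Gamma_{\rm st}$ be the supremum of $\liminf_N\mathbb E\,\Gamma(\mathcal A(y),y)$ over stable encoders.

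Stability alone does not prevent good compression, since concatenated short block codes are stable and approach the Shannon bound [15]. The class also contains the following encoders.

*Low-degree polynomials.* Let $P(y)\in\mathbb R^N$ have degree $o(N)$ in $y$, with $\mathbb E\|P\|^2=O(N)$ and with coefficients that are arbitrary functions of the codebook. Round its coordinates at independent uniform thresholds in $[-1,1]$. Redrawing a bit changes $P$ by $o(N)$ in mean square, so it changes $o(N)$ signs on average.

*Regularized BP.* Run the BP encoder of [5] for a bounded number of steps at positive temperature, with its reaction term in the usual form $(1-q_l^t)\Phi^{t-1}_{k,\mu l}$. Bound the variances $1-q_l^t$ below by a positive constant, and add a small uniform dither before taking the final signs. With high probability the input matrices have norm $O(\sqrt N)$, and each step is then Lipschitz in the messages. One source bit therefore moves the magnetizations by $O(1)$ in Euclidean norm, and the encoder is stable.

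## 4. Hebbian encoders

Our achievability results use one round of majority voting, an idea of Kim and Roche [16].

Declare some units *active*, and call the last $\lfloor\epsilon n\rfloor$ coordinates of each active block its *tail*. Set all couplings outside the tails to $+1$. For each $\mu$ and each active $l$, compute a vote $v_l^\mu\in\{0,\pm1\}$ from $y^\mu$ and the non-tail coordinates of $x^\mu$, by a rule that is the same for all $\mu$. For a tail coordinate $i$, set
$$s_{il}=\operatorname{sgn}\sum_\mu v_l^\mu x_{il}^\mu ,$$
with ties broken by a coin. Finally, keep each tail coupling with probability $\vartheta$, and otherwise replace it by a fair coin. This takes $O(NM)$ operations.

**Lemma 1.** *Suppose $\Pr(v_l^\mu\ne0)\to\omega>0$ for each active $l$, and put $a=\vartheta\sqrt{2\epsilon R/(\pi K\omega)}$. The encoder is stable. Given the source and the non-tail inputs, the contributions of the tails to the fields of pattern $\mu$ are asymptotically independent Gaussians with means $\sqrt\epsilon\,a\,v_l^\mu$ and variance $\epsilon$.*

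*Proof.* With high probability each unit has $(\omega+o(1))M$ nonzero votes. Under the conditioning, the products $s_{il}x_{il}^\mu$ are independent over the tail coordinates $(i,l)$. Their means are $(1+o(1))\vartheta v_l^\mu\sqrt{2/(\pi\omega M)}$, by the usual correlation between a majority and one voter. The central limit theorem gives the stated law.

Changing one source bit moves each sum of votes by at most $2$. It changes the sign of that sum with probability $O(M^{-1/2})$, which proves stability. ∎

## 5. Performance

### 5.1 Parity tree with non-monotonic hidden units (PTH)

The main result is an upper bound. It holds at every rate, including $R>1$.

**Theorem 1.** *For the PTH with any $K\ge1$, $\rho\le\frac12$, $p$ and $R>0$, every stable encoder satisfies, with probability tending to one,*
$$\Gamma(\mathcal A(y),y)\le C\sqrt{\frac{R\max(1,R)}{K\rho}} .$$

The proof is in Appendix A. The mechanism is that changing about $1/\rho$ hidden units already randomizes the parity. Only $\exp(O(n/\rho))$ codewords lie within such a change, and a stable encoder has to adapt to its source by moves of this kind.

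The Hebbian encoder gives the complementary bound (Appendix B).

**Theorem 2.** *Under the same assumptions,*
$$\Gamma_{\rm st}\ge c\,(1-p)\min(1,K\rho)\,\min\Big(1,\sqrt{\frac{R}{K\rho\ln(1/\rho)}}\Big).$$

An ideal code with $j$ blocks of $n$ bits has $\Gamma^2\asymp jR/K$. So $K_{\rm eff}=K\Gamma_{\rm st}^2/R$ measures the number of usable hidden units. The two theorems give the following.

**Corollary 3.** *For the PTH with $p=\frac12$, $R\le1$ and $\frac1{2K}\le\rho\le\frac12$,*
$$\frac{c}{\rho\ln(1/\rho)}\le K_{\rm eff}\le\frac C\rho .$$
*In particular, at the balanced threshold $c\sqrt{R/K}\le\Gamma_{\rm st}\le C\sqrt{R/K}$ for every $K$.*

The code itself is not responsible for this loss. Appendix C verifies the replica prediction of [4] in the range we need, by the standard second moment method.

**Proposition 4.** *For the balanced PTH with $p=\frac12$, $K\ge8$ and $R\le1$, the expected distortion of exhaustive search converges to the Shannon bound.*

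There are three further consequences.

1. *Biased messages.* The tuning of [4] fixes $(1-2\rho)^K$ at a value in $(0,1)$, so $K\rho$ stays of order one. For $R\le1$ and $K\ge2$, Theorem 2 gives $\Gamma_{\rm st}\ge c'\sqrt{R/\ln K}$, where $c'>0$ depends only on $p$ and on that value. The loss in $\Gamma^2$ is at most of order $\ln K$, instead of $K$.

2. *Detuning helps.* For unbiased messages and $R\le1$, the choice $\rho=1/K$ gives $1-2D\ge c\sqrt{R/\ln K}$. For large $K$, one round of voting at this threshold beats every stable encoder at the Shannon optimal threshold.

3. *Storage.* View $y$ as random labels for the balanced PTH. By Theorem 1, a learner that is stable in the labels reaches training error $\frac14$ with non-vanishing probability only if $M\le CN/\sqrt K$. For $K\ge8$, Proposition 4 shows that $M=N$ labels can be fitted with a vanishing fraction of errors.

### 5.2 Committee tree with non-monotonic hidden units (CTH)

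**Theorem 5.** *For the balanced CTH with $p=\frac12$, $R\le1$ and any odd $K$, we have $c\sqrt R\le\Gamma_{\rm st}\le C\sqrt R$.*

Each unit acquires a correlation of order $\sqrt{R/K}$ with the source, and the majority amplifies it by $\sqrt K$. In this network $K_{\rm eff}$ is of order $K$.

### 5.3 Committee tree with a non-monotonic output unit (CTO)

**Theorem 6.** *For the CTO with $p=\frac12$, $R\le1$ and fixed $k>0$, we have $\liminf_{K\to\infty}\Gamma_{\rm st}\ge c_k\sqrt R$, where $c_k>0$ depends only on $k$.*

Theorems 5 and 6 are proved in Appendix B.

## 6. Conclusion and Discussion

The number of hidden units that a stable encoder can use in a parity tree is set by their firing probability. Balanced units leave only a bounded number usable, while the committee trees lose only a constant factor. This separates the same cases as the simulations of [5].

Our constants are not sharp enough to predict those finite-size curves, and we make no claim about BP without the regularization of Section 3.2. Theorem 1 also does not cover unstable polynomial-time encoders.

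Three questions remain open: the factor $\ln(1/\rho)$ in Corollary 3, the limit of $K_{\rm eff}$ for balanced units, and the correct exponent of $K$ for storage.

## Appendix A: Derivation of the upper bound

Put
$$\kappa=\frac R{K\rho}=\frac n{\rho M},\qquad\Lambda=\max(K\rho,1/\kappa).$$
Then $\kappa\Lambda=\max(1,R)$, so the claim is $\Gamma\le C\kappa\sqrt\Lambda$. Since $|\Gamma|\le2$, we may assume $\kappa<1$. Note that $\sqrt\kappa\le\kappa\sqrt\Lambda$.

Let $m$ be the least power of two with $m\ge2\Lambda$. Set $r_*=\lceil\frac12\log_2\Lambda\rceil$ and $g_r=2^{r/2}$. These numbers do not depend on $N$.

Brackets $\langle\cdot\rangle$ denote the average over $\mu=1,\dots,M$. An event is *negligible* if its probability is at most $e^{-c'M}$ for large $M$, where $c'>0$ depends only on $K,k,R$.

### A.1 Distant codewords disagree on many hidden units

Let $\psi(\theta)$ be the probability that $f_k$ takes different values on two standard Gaussians with correlation $\cos\theta$. We use the rotation argument of Kindler and O'Donnell [17].

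Rotating in steps shows that $\psi$ is subadditive. The Hermite expansion shows that it increases on $[0,\pi/2]$. Also $\psi(\pi/2)=2\rho(1-\rho)\ge\rho$. Taking $\lceil\pi/(2\theta)\rceil\le\pi/\theta$ steps gives
$$\psi(\theta)\ge\rho\,\theta/\pi\qquad(0\le\theta\le\pi/2).\tag{A1}$$

For codewords $s,s'$, put
$$\delta_l=\sqrt{1-|s_l\cdot s_l'|/n},\qquad d(s,s')=\rho\sum_l\delta_l^{3/2}.$$
Let $\Delta(s,s';x)$ count the hidden units on which $s$ and $s'$ disagree at input $x$.

We have $\arccos(1-\delta^2)\ge\sqrt2\,\delta$, and $f_k$ is even. By (A1) and the central limit theorem, unit $l$ disagrees with probability at least $0.45\rho\delta_l-o(1)$, uniformly in $s,s'$.

**Lemma A1.** *Outside a negligible event, for all $g\ge1$ and all $s,s'$ with $d(s,s')\ge g/2$,*
$$\langle e^{-\Delta(s,s';x^\mu)}\rangle\le Q(g):=C\big[e^{-g/32}+\kappa(\Lambda/g)^{2/3}\big].$$

*Proof.* For a nonempty set $L$ of blocks, let $\Delta_L$ count the disagreements in $L$, and let $A=\rho\sum_{l\in L}\delta_l$. The blocks are independent and $0.45(1-e^{-1})>\frac14$. Hence $\mathbb Ee^{-\Delta_L}\le2e^{-A/4}$ for large $n$. Since $0\le e^{-\Delta_L}\le1$,
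$$\mathbb E\exp\big(\tfrac A8e^{-\Delta_L}\big)\le1+2e^{-A/8}.$$
By Markov's inequality, except with probability $e^{-2|L|n}$,
$$\tfrac A8\langle e^{-\Delta_L}\rangle\le2e^{-A/8}+2|L|n/M .\tag{A2}$$
This statement involves only the $4^{|L|n}$ restrictions of $(s,s')$ to $L$. So it holds for all $L,s,s'$, except with probability $2^K(4/e^2)^n$.

Now take $\delta_0=(g/4\Lambda)^{2/3}$ and $L=\{l:\delta_l\ge\delta_0\}$. The blocks outside $L$ contribute at most $g/4$ to $d(s,s')$, so $A\ge g/4$. Also $A\ge\rho|L|\delta_0$. Since $\Delta\ge\Delta_L$, (A2) gives
$$\langle e^{-\Delta}\rangle\le64e^{-g/32}+16\kappa/\delta_0. \qquad ∎$$

### A.2 Averaging over permutations

Given codewords $s^1,\dots,s^j$ with $0\le j\le m$, let $\mathcal S_j$ be the group of coordinate permutations that preserve every block and fix these codewords. It is a product of symmetric groups on at most $K2^m$ cells.

For a codeword $s$ and a uniform $\sigma\in\mathcal S_j$, let $u=\mathbb E_\sigma\sigma s$ be the vector of cell averages of $s$. Define
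$$d_j(s)=\rho\sum_l\big(1-\|u_l\|^2/n\big)^{3/4},\qquad F_j(s,x)=\mathbb E_\sigma F(\sigma s,x).$$
There are at most $(n+1)^{K2^m}$ possible vectors $u$, and $F_j(s,\cdot)$ depends on $s$ only through $u$.

Let $\mathcal G_j$ be the $\sigma$-field of $\mathcal S_j$-invariant events for a uniform input $x$. These fields increase with $j$, and
$$F_j(s,x)=\mathbb E[F(s,x)\mid\mathcal G_j].$$
For $j\ge1$ we have $F_j(s^j,x)=F(s^j,x)$ and $d_j(s^j)=0$.

**Lemma A2.** *The following hold for large $N$, uniformly in $s^1,\dots,s^j$.*

*(i) If $d_H(s,s')\le\frac14\Lambda^{-4/3}N$, then $|d_j(s)-d_j(s')|\le1$.*

*(ii) At most $(n+1)^{K2^m}e^{C\kappa Mg}$ codewords have $d_j(s)\le g$.*

*(iii) Suppose the conclusion of Lemma A1 holds and $d_j(s)\ge g\ge1$. Then for every $j'\le j$,*
$$\langle|F_j(s,x^\mu)|\rangle\le2Q(g),\qquad\big\langle\mathbb E[F_j(s,\cdot)^2\mid\mathcal G_{j'}](x^\mu)\big\rangle\le2Q(g).$$

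*Proof.* (i) Averaging contracts the $\ell^1$ norm, so $\big|\|u_l\|^2-\|u_l'\|^2\big|\le4d_H(s_l,s_l')$. Subadditivity and concavity of $t^{3/4}$ then bound the difference by $K\rho\,(4d_H(s,s')/N)^{3/4}\le1$.

(ii) Given $u$, the block $s_l$ differs from $\operatorname{sgn}u_l$ in
$$\tfrac12\sum_i(1-|u_{il}|)\le\tfrac n2\big(1-\|u_l\|^2/n\big)$$
places. Since $H_2(t/2)\le Ct^{3/4}$ on $[0,1]$, this leaves at most $e^{Cng/\rho}=e^{C\kappa Mg}$ choices.

(iii) Take independent uniform $\sigma,\sigma'\in\mathcal S_j$. The group factorizes over blocks, so $F_j(s,x)=\prod_l\phi_l$, where $\phi_l$ is the mean output of unit $l$. We have $\phi_l^2=1-2\chi_l$, where $\chi_l$ is the probability that $\sigma s$ and $\sigma's$ disagree on unit $l$. Jensen's inequality gives
$$|F_j(s,x)|\le e^{-\sum_l\chi_l}\le\mathbb E_{\sigma,\sigma'}e^{-\Delta(\sigma s,\sigma's;x)} .$$
The normalized overlap of $\sigma s$ and $\sigma's$ in block $l$ has mean $\|u_l\|^2/n$. Its variance is $O(1/n)$, as it is an affine function of independent hypergeometric variables, one per cell. Thus $d(\sigma s,\sigma's)\ge g/2$ with probability $1-o(1)$, and Lemma A1 gives the first bound. The $o(1)$ term is absorbed because $g\le\Lambda$ implies $Q(g)\ge C\kappa$.

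The same bound holds if one block-preserving permutation is applied to every $x^\mu$. Indeed, this amounts to permuting both codewords, which preserves $d$. Averaging over $\mathcal S_{j'}$ and using $F_j^2\le|F_j|$ gives the second bound. ∎

### A.3 A ladder of codewords

Suppose that along a subsequence a stable encoder *succeeds*, meaning $\Gamma>C_0\kappa\sqrt\Lambda$, with probability at least $\eta>0$.

Fix a large constant $\ell$, to be chosen at the end, and set
$$\tau=\lceil(M/\ell)\ln(1/\kappa)\rceil,\qquad T=m\tau .$$
Let $y^{(0)},\dots,y^{(T)}$ be the stationary chain of sources in which every bit is redrawn independently with probability $\ell/M$ at each step. The codebook and seed stay fixed.

Call a step *good* if the encoder succeeds at both ends and its two outputs are within Hamming distance $\frac14\Lambda^{-4/3}N$. Following [14], we claim that
$$\Pr(\text{all $T$ steps are good})\ge(\eta^2/2)^T.\tag{A3}$$

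The transition operator is positive semidefinite and fixes constants, so both ends of a step succeed with probability at least $\eta^2$. By stability and the triangle inequality, the expected distance between the outputs is $\ell\cdot o(N)$. One step is therefore good with probability at least $\eta^2/2$.

Given the codebook and seed, the transition kernel restricted to good steps is a self-adjoint operator $\mathsf K$. Since $T$ is even, the spectral theorem and Jensen's inequality give $(1,\mathsf K^T1)\ge(1,\mathsf K1)^T$. Averaging over the codebook and seed, and using Jensen's inequality again, proves (A3).

Let $\nu(j)$ be the exponent of $2$ in $j$. A **ladder** consists of times $0\le t_1<\dots<t_m\le T$ and codewords $s^1,\dots,s^m$ such that, for $1\le j<m$:

- **(a)** $d_j(s^{j+1})\le g_{\nu(j)}+1$;
- **(b)** $d_j(s^i)\ge g_{\nu(j)}$ whenever $i>j$ and $t_i<t_j+\tau$.

*If all steps are good, there is a ladder with $s^i=\mathcal A(y^{(t_i)})$.* To see this, put $t_1=0$ and use last exit times:
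$$t_{j+1}=1+\max\big\{t\in[t_j,t_j+\tau):\ d_j(\mathcal A(y^{(t)}))\le g_{\nu(j)}\big\}.$$
The set contains $t_j$, so $t_j<t_{j+1}\le t_j+\tau$. Lemma A2(i) gives (a), and maximality gives (b).

The set of all ladders is deterministic. We have $\sum_{j<m}g_{\nu(j)}\le2m$ and $N\le\kappa Mm$. By (a) and Lemma A2(ii), the number of ladders is, for large $M$, at most
$$(T+1)^m\,2^N\,(n+1)^{mK2^m}e^{3C\kappa Mm}\le e^{C_1\kappa Mm},\tag{A4}$$
with $C_1$ absolute.

### A.4 Performance along a ladder

Fix a ladder and put $w_i^\mu=y^{(t_i),\mu}-\bar y$, so that $|w_i^\mu|\le2$. We use a dyadic martingale decomposition, in the spirit of [18].

Set $t_0=-\infty$. Let $j(i,r)\ge0$ be the largest multiple of $2^r$ strictly below $i$. Let $r(i)$ be the least $r<r_*$ with $t_i\ge t_{j(i,r)}+\tau$, or $r_*$ if there is none. Suppressing $x$, we have
$$F(s^i)=\big[F_i(s^i)-F_{i-1}(s^i)\big]+\sum_{r<r(i)}\big[F_{j(i,r)}(s^i)-F_{j(i,r+1)}(s^i)\big]+F_{j(i,r(i))}(s^i).\tag{A5}$$
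We multiply by $w_i^\mu$, average over $i$ and $\mu$, and bound the three parts in turn.

We need a standard self-normalized inequality (cf. [19]). For a finite martingale difference sequence $(Y)$, put $W=\sum Y$ and $V=\sum\big(Y^2+\mathbb E[Y^2\mid\text{past}]\big)$. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives $\mathbb Ee^{\lambda W-\lambda^2V/2}\le1$. Hence
$$\Pr\big(W\ge\sqrt{2vI},\ V\le v\big)\le e^{-I}.\tag{A6}$$
We apply this conditionally on the chain of sources, with $I=(C_1+1)\kappa Mm$. By (A4), it then holds for all ladders simultaneously outside a negligible event.

**First part.** For each $\mu$, the terms $w_i^\mu[F_i-F_{i-1}](s^i,x^\mu)$ are martingale differences bounded by $4$. Different patterns are independent. So $V\le32Mm$, and (A6) bounds this part by $C\sqrt\kappa$.

**Second part.** Fix $r<r_*$. A term at level $r$ vanishes unless $j=j(i,r)$ is an odd multiple of $2^r$, in which case $j(i,r+1)=j-2^r$. For each of the $m/2^{r+1}$ such values of $j$, put
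$$B_j^\mu=\sum_{\substack{j<i\le j+2^r\\ r(i)>r}}w_i^\mu F_j(s^i,x^\mu),\qquad Y_j^\mu=B_j^\mu-\mathbb E[B_j^\mu\mid\mathcal G_{j-2^r}] .$$
The level $r$ terms sum to $\sum_{\mu,j}Y_j^\mu$. The intervals $(j-2^r,j]$ are disjoint, so the $Y_j^\mu$ are martingale differences.

Each index $i$ in $B_j^\mu$ has $t_i<t_j+\tau$, so (b) gives $d_j(s^i)\ge g_r$. Moreover,
$$Y^2+\mathbb E[Y^2\mid\mathcal G_{j-2^r}]\le2B^2+3\,\mathbb E[B^2\mid\mathcal G_{j-2^r}],\qquad B^2\le4\cdot2^r\sum_iF_j(s^i)^2 .$$
On the event of Lemma A1, Lemma A2(iii) therefore gives $V\le20\cdot2^rQ(g_r)Mm$. By (A6), level $r$ contributes at most $C\sqrt{\kappa2^rQ(g_r)}$. Summing over levels,
$$\sum_{r<r_*}\sqrt{\kappa2^rQ(g_r)}\le C\sqrt\kappa\sum_{r\ge0}2^{r/2}e^{-g_r/64}+C\kappa\Lambda^{1/3}\sum_{r<r_*}2^{r/3}\le C\kappa\sqrt\Lambda .$$

**Third part.** Write $j=j(i,r(i))$. There are two cases.

Suppose $t_i<t_j+\tau$. Then $r(i)=r_*$ and $j\ge1$, so (b) gives $d_j(s^i)\ge g_{r_*}\ge\Lambda^{1/4}$. By Lemma A2(iii),
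$$\langle w_i^\mu F_j(s^i,x^\mu)\rangle\le4Q(\Lambda^{1/4})\le C\big(\Lambda^{-1/2}+\kappa\sqrt\Lambda\big)\le C\kappa\sqrt\Lambda .$$

Suppose instead that $t_i\ge t_j+\tau$. Here we use that the ladder consists of outputs of the encoder. Fix the times, and condition on the codebook, the seed and the chain up to $t_j$. For $j=0$, condition on the codebook and seed only.

The group $\mathcal S_j$ is then determined, and $F_j(s^i,\cdot)$ is one of at most $(n+1)^{K2^m}$ determined functions. The variables $w_i^\mu$ are conditionally independent, with means of modulus at most $2(1-\ell/M)^\tau\le2\kappa$. For each of those functions, Hoeffding's inequality gives
$$\langle w_i^\mu F_j\rangle\le2\kappa+\sqrt\kappa$$
except with probability $e^{-\kappa M/2}$. There are only polynomially many choices of times and functions. So this bound holds for all of them outside a negligible event.

**End of the proof.** Outside a negligible event, every ladder of encoder outputs satisfies
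$$\frac1m\sum_{i=1}^m\Gamma(s^i,y^{(t_i)})\le C_2\kappa\sqrt\Lambda ,$$
with $C_2$ absolute. Take $C_0>C_2$. If all steps are good, Section A.3 produces a ladder that violates this bound. So the event in (A3) has probability at most $e^{-c'M}$.

The constant $c'$ does not depend on $\ell$, because $\ell$ affects only polynomial factors in the union bounds. But $T\le m\big(1+(M/\ell)\ln(1/\kappa)\big)$. For a large enough constant $\ell$, this gives $(\eta^2/2)^T\ge e^{-c'M/2}$ for large $M$, a contradiction. Theorem 1 follows. ∎

## Appendix B: Derivation of the performance of Hebbian encoders

We first reduce to unbiased messages. Put $\tilde y^\mu=1$ if $y^\mu=1$ and an independent coin of bias $1/(2p)$ shows heads, and put $\tilde y^\mu=-1$ otherwise. Then $\tilde y$ is unbiased and $\mathbb E[y^\mu-\bar y\mid\tilde y]=2(1-p)\tilde y^\mu$. Encoding $\tilde y$ preserves stability and multiplies $\mathbb E\Gamma$ by $2(1-p)$. So we assume $p=\frac12$.

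For the PTH and CTH, take $\epsilon=1/(1+k^2)$. Since $\rho\le\min(\frac12,e^{-k^2/2})$, we have $\epsilon\ge c/\ln(1/\rho)$.

Let $h$ be the non-tail field of an active unit, which is asymptotically $\mathcal N(0,1-\epsilon)$. Given an unbiased target $t=\pm1$ independent of the active inputs, use the vote
$$v=-t\,\operatorname{sgn}(h)\,\mathbf 1\{|h|\ge k\}.$$
Then $\omega=2H(\sqrt{1+k^2})\le\rho$. Lemma 1 allows us to take
$$a=\min\big(1,\sqrt{2\epsilon R/(\pi K\rho)}\big).$$
Given $t=\pm1$, the active outputs are asymptotically independent, with mean
$$b_\pm=\mathbb E\,\Psi\big(|h|\mp a\sqrt\epsilon\,\mathbf 1\{|h|\ge k\}\big),\qquad\Psi(u)=\mathbb Ef_k(u+\sqrt\epsilon\,Z),$$
where $Z$ is standard Gaussian. We claim that
$$b_+\ge1-2\rho,\qquad1-4\rho\le b_-\le1-2\rho-c\rho a.\tag{B1}$$

The function $\Psi$ is even and decreasing in $|u|$, and $\mathbb E\Psi(h)=1-2\rho$. Since $a\sqrt\epsilon\le1\le2k$, the bound on $b_+$ follows. The lower bound on $b_-$ follows from $\omega\le\rho$.

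For the upper bound on $b_-$, let $\varphi$ be the Gaussian density. On $[k,k+2\sqrt\epsilon]$,
$$-\Psi'(u)=\frac2{\sqrt\epsilon}\,\varphi\Big(\frac{u-k}{\sqrt\epsilon}\Big)\big(1-e^{-2uk/\epsilon}\big)\ge\frac c{\sqrt\epsilon}.$$
Also, with $k'=\sqrt{1+k^2}$,
$$\Pr(k\le|h|\le k+\sqrt\epsilon)=2H(k')-2H(k'+1/k)\ge2(1-e^{-1})H(k')\ge c\rho .$$
The last step uses $H(k')\ge e^{-1/2}(k/k')H(k)$, which follows from the substitution $u\mapsto\sqrt{1+u^2}$. These two estimates complete the proof of (B1).

### B.1 Parity tree with non-monotonic hidden units (PTH)

Activate $J=\min(K,\lceil1/(8\rho)\rceil)$ units. Let the target be $y^\mu$ times the product of the inactive outputs. By (B1) and Bernoulli's inequality, $b_-^{J-1}\ge\frac12$, with $b_->0$ if $J\ge2$. Therefore
$$\mathbb E\Gamma\to\tfrac12\big(b_+^J-b_-^J\big)\ge\tfrac J4(b_+-b_-)\ge c\min(1,K\rho)\,a .$$
This proves Theorem 2. ∎

### B.2 Committee tree with non-monotonic hidden units (CTH)

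Activate all units, with target $y^\mu$. Here $\rho=\frac12$, so (B1) gives $b_+\ge0$ and $b_-\le-c\sqrt{R/K}$.

Let $\mathcal M(b)$ be the mean of the majority of $K$ independent signs of mean $b$. This function is odd and increasing, and for $|b|\le K^{-1/2}$,
$$\mathcal M'(b)=K\binom{K-1}{(K-1)/2}\Big(\frac{1-b^2}4\Big)^{(K-1)/2}\ge c\sqrt K .$$
Thus $\mathbb E\Gamma\to\frac12[\mathcal M(b_+)-\mathcal M(b_-)]\ge c\sqrt R$. The upper bound in Theorem 5 was noted in Section 3.1. ∎

### B.3 Committee tree with a non-monotonic output unit (CTO)

Activate $\lfloor K/2\rfloor$ units and take $\epsilon=\vartheta=1$. Let $U$ be $K^{-1/2}$ times the sum of the inactive hidden outputs. Use the vote $v=-y^\mu\operatorname{sgn}U$, with $\operatorname{sgn}0=1$.

By Lemma 1, the active outputs are asymptotically independent given the vote. Their mean is $v(1-2H(a))$, where $a=\sqrt{2R/(\pi K)}$. As $K\to\infty$, their sum divided by $\sqrt K$ tends to $\mathcal N(v\sqrt R/\pi,\frac12)$, and $U$ tends to $\mathcal N(0,\frac12)$. With $\Psi$ now defined using variance $\frac12$,
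$$\lim_K\lim_N\mathbb E\Gamma=\tfrac12\,\mathbb E\big[\Psi(|U|-\sqrt R/\pi)-\Psi(|U|+\sqrt R/\pi)\big].$$
The integrand is nonnegative. For $1\le|U|\le2$ it is at least a positive constant, depending on $k$, times $\sqrt R$. This proves Theorem 6. ∎

## Appendix C: Derivation of the performance of exhaustive search

Let $\xi(q)$ be the correlation of $f_{k_0}$ at two standard Gaussians with correlation $q$. Since $f_{k_0}$ is even and centered, $0\le\xi(q)\le q^2$. By (A1), also $\xi(q)\le1-\arccos|q|/\pi$.

Write $|q|=1/\cosh\lambda$ with $\lambda\in[0,\infty]$. For $\lambda\le1$ we have $\arccos|q|=\arctan\sinh\lambda\ge0.86\lambda$. For $\lambda\ge1$ we have $2\ln\cosh\lambda\ge0.86\lambda$. In both cases $\xi(q)\le e^{-\lambda/4}$.

Two codewords with block overlaps $q_l$ have output correlation $\zeta+o(1)$, uniformly, where $\zeta=\prod_l\xi(q_l)$. For $K\ge8$ we get $\zeta\le e^{-2\bar\lambda}$, where $\bar\lambda$ is the mean of the $\lambda_l$. By concavity of $\tanh$ and the bound $H_2(t)\le2\sqrt{t(1-t)}$,
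$$\frac{1-\zeta}{1+\zeta}\ge\tanh\bar\lambda\ge\frac1K\sum_l\sqrt{1-q_l^2}\ge\frac1K\sum_lH_2\Big(\frac{1+q_l}2\Big).\tag{C1}$$

Fix $D\in(0,\frac12)$ with $1-H_2(D)<R$, and let $\mathcal Z$ count the codewords of distortion at most $D$. A given codeword qualifies with probability $P_1\ge2^{-N}$ for large $N$.

We use the following consequence of hypercontractivity [20]. Two uniform sign vectors whose coordinate pairs are independent with correlation $\zeta$ both lie in a given set of measure $P_1$ with probability at most $P_1^{2/(1+|\zeta|)}$. Applied to the error vectors, it shows that two codewords both qualify with probability at most
$$P_1^2\,2^{N[1-(1-\zeta)/(1+\zeta)+o(1)]}.$$

The fraction of pairs with overlaps $(q_l)$ is at most $2^{-N+n\sum_lH_2((1+q_l)/2)}$, and there are at most $(n+1)^K$ overlap profiles. By (C1), $\mathbb E\mathcal Z^2\le e^{o(N)}(\mathbb E\mathcal Z)^2$. Hence $\Pr(\mathcal Z>0)\ge e^{-o(N)}$.

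The minimum distortion changes by at most $1/M$ when one pair $(x^\mu,y^\mu)$ is changed. McDiarmid's inequality therefore forces its expectation to be at most $D+o(1)$. Together with Shannon's converse, this proves Proposition 4. ∎

## References

1. C. E. Shannon, IRE Nat. Conv. Rec., Part 4 (1959) 142.
2. T. Hosaka, Y. Kabashima and H. Nishimori, *Statistical mechanics of lossy data compression using a non-monotonic perceptron*, arXiv:cond-mat/0207356.
3. K. Mimura and M. Okada, *Statistical mechanics of lossy compression using multilayer perceptrons*, arXiv:cond-mat/0508598.
4. F. Cousseau, K. Mimura, T. Omori and M. Okada, *Statistical mechanics of lossy compression for non-monotonic multilayer perceptrons*, arXiv:0807.4009.
5. K. Mimura, F. Cousseau and M. Okada, *Belief propagation for error correcting codes and lossy compression using multilayer perceptrons*, arXiv:1102.1497.
6. D. Gamarnik, *The overlap gap property: a geometric barrier to optimizing over random structures*, arXiv:2109.14409.
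7. D. Gamarnik, E. C. Kızıldağ, W. Perkins and C. Xu, *Algorithms and barriers in the symmetric binary perceptron model*, arXiv:2203.15667.
8. M. Benedetti et al., *Overlap gap and computational thresholds in the square wave perceptron*, arXiv:2506.05197.
9. B. Huang, M. Sellke and N. Sun, *Algorithmic threshold for high-dimensional projection pursuit I: general theory*, arXiv:2608.29416.
10. B. Huang and M. Sellke, *Tight Lipschitz hardness for optimizing mean field spin glasses*, FOCS 2022.
11. D. Zhang and H. Sun, *Query complexity and noise sensitivity share a threshold in the binary perceptron*, arXiv:2612.24697.
12. A. S. Wein, *Optimal low-degree hardness of maximum independent set*, Math. Stat. Learn. 4 (2022) 221.
13. G. Bresler and B. Huang, *The algorithmic phase transition of random k-SAT for low degree polynomials*, FOCS 2021.
14. B. Huang and M. Sellke, *Strong low degree hardness for stable local optima in spin glasses*, arXiv:2501.06427.
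15. A. Mazumdar, V. Chandar and G. W. Wornell, *Update-efficiency and local repairability limits for capacity approaching codes*, arXiv:1305.3224.
16. J. H. Kim and J. R. Roche, J. Comput. Syst. Sci. 56 (1998) 223.
17. G. Kindler and R. O'Donnell, *Gaussian noise sensitivity and Fourier tails*, CCC 2012.
18. M. Peligrad and S. Utev, Ann. Probab. 33 (2005) 798.
19. B. Bercu and A. Touati, Ann. Appl. Probab. 18 (2008) 1848.
20. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 9.
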